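\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\AVG}{AVG}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\lDim}{lDim}
\DeclareMathOperator{\FREQ}{FREQ}
\DeclareMathOperator{\cred}{cr}
\DeclareMathOperator{\disc}{disc}
\newcommand{\yes}{\mathrm{YES}}
\newcommand{\no}{\mathrm{NO}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\uh}{\upharpoonright}

\title{\bf Dimensions via Learning Functions with Few States}
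\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many memory states a deterministic learning function, in the sense of Lutz and Migunov, needs in order to keep up with finite-state gamblers. Finite-state learning functions characterize the finite-state dimensions of every binary sequence that omits some word, and they detect nothing in any other sequence. If the learner is told its position $n$, then $f(n)\log n$ states, for any computable, nondecreasing, unbounded $f$, allow a single learner to match all finite-state gamblers on all sequences, while $O(\log n)$ states do not. Our main theorem is an exact tradeoff. For $c>0$ and $0\le p\le 1/2$, learners with $(c+o(1))\log_2 n$ states assign to the set of sequences with limiting frequency $p$ of ones the dimension
\[
\min\Big\{1,\ \inf_{0<q\le 1/(1+2^{1/c})}\Big(p\log_2\tfrac1q+(1-p)\log_2\tfrac1{1-q}\Big)\Big\}.
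\]
The lower bound assumes no computability. It rests on a sharp bound for the sparsest accepted input of a read-once branching program that has logarithmic width and accepts sufficiently many inputs.
\end{abstract}

\section{Introduction}

Effective dimensions measure how quickly a restricted gambler can win money on the bits of a sequence. Lower semicomputable gamblers give Lutz's algorithmic dimension \cite{Lutz}. Finite automata give the finite-state dimension $\dim_\FS$ of Dai, Lathrop, Lutz, and Mayordomo \cite{DLLM} and its strong counterpart $\Dim_\FS$ \cite{AHLM}; see \cite{BGP} for a recent characterization of both. The standard example is the set $\FREQ(p)$ of sequences whose ones have limiting frequency $p$. Its Hausdorff dimension is the binary entropy $H(p)$ \cite{Eggleston}, and gamblers with only one state already witness this value.

Building on the learning-theoretic accounts of randomness by Osherson and Weinstein \cite{OW} and Zaffora Blando \cite{ZB}, Lutz and Migunov \cite{LM} replaced the gambler by a \emph{learning function}, which answers $\yes$ or $\no$ after each bit. On fair coin tosses it may give $k$ or more $\yes$ answers only with probability at most $2^{-k}$. It \emph{$s$-learns} a sequence if its $\yes$ answers on that sequence have upper density at least $1-s$. They characterized the Hausdorff, packing, and algorithmic dimensions in these terms, converting a gambler into a learner that says $\yes$ whenever the capital reaches a new power of two.

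This conversion uses memory that the gambler does not. A gambler need not know its own capital, but the learner has to know how far the capital is from the next power of two. Even for a nontrivial one-state gambler this takes $\Omega(n)$ states after $n$ bits. Memory limitations are a classical topic in learning theory \cite{OSW,KS}, and it is natural to ask how much of this cost is unavoidable. How many states does it take to learn that the bits of a sequence are biased?

In this paper we answer this question exactly, for deterministic learners that are told their position.\footnote{Logarithms are base 2. We count states, so $c\log n$ states amount to about $\log\log n$ bits. The finite-state learners below are not told their position.} Our main theorem (Theorem~\ref{main}) says that, on the set $\FREQ(p)$ with $p\le1/2$, learners with $(c+o(1))\log n$ states, $c>0$, are exactly as good as one-state gamblers that must either abstain or split their capital in a ratio of at least $2^{1/c}$ to $1$. For example, such learners assign $\FREQ(1/4)$ its true dimension exactly when $c\ge 1/\log 3\approx0.631$, and they assign it dimension $1$ for $c$ up to a threshold near $0.284$. With $o(\log n)$ states, even $\FREQ(0)$ receives dimension $1$. The upper bounds use polynomial-time learners, and the lower bounds hold for arbitrary ones.

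We also show that finite-state learners characterize $\dim_\FS(X)$ and $\Dim_\FS(X)$ when $X$ omits some word, and say $\yes$ only finitely often on every other $X$ (Theorem~\ref{fs}). One computable learner with $f(n)\log n$ states matches all finite-state gamblers on all sequences, for any computable, nondecreasing, unbounded $f$ (Theorem~\ref{universal}), and no learner with $O(\log n)$ states does (Corollary~\ref{nouniversal}). Finally, for \emph{strong} learning by algorithmic learners, the lower bound of the main theorem holds on a single sequence (Theorem~\ref{individual}).

The closest earlier results that we know concern counting with little memory. Cover \cite{Cover} showed that a constant number of states, with time-varying transitions, can distinguish two fixed coins in the limit. Braverman, Garg, and Zamir \cite{BGZ} located the size of bias at which polynomially many states become necessary. In these problems both alternatives are random. When both are worst-case, Wang \cite{Wang}, following Ajtai et al.\ \cite{Ajtai}, showed that estimating the number of ones among $m$ bits to within $m/3$ needs $\Omega(m)$ states. Learning leads to a mixed problem: \emph{every} biased string has to be distinguished from \emph{most} strings. We show that this problem lives at width $\Theta(\log m)$ and find the exact constant (Theorem~\ref{sparse}). For the special class of regular branching programs, sparse accepted inputs were found in \cite{BRRY}.

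Our proofs borrow several ideas. The capped debt of Section 3 combines the conversion of \cite{LM} with the resetting device of Page's CUSUM test \cite{Page}. The negative half of Theorem~\ref{fs} is a recurrence argument in the style of Schnorr and Stimm \cite{SS}. Labeling the nodes of a branching program by the least number of ones that reaches them comes from \cite{Ajtai,Wang}.

\section{Preliminaries}

We write $\lambda$ for the empty string, $|x|$ for the length of a binary string $x$, $\|x\|$ for its number of ones, and $X\uh n$ for the first $n$ bits of $X$. The letter $Y=Y_1Y_2\cdots$ always denotes a sequence of independent fair bits. Let
\[
H(p,q)=p\log\tfrac1q+(1-p)\log\tfrac1{1-q},\qquad H(p)=H(p,p),\qquad I(p)=1-H(p),
\]
with $H(0)=0$, and let $\FREQ(p)=\{X\in\{0,1\}^\infty\mid \|X\uh n\|/n\to p\}$. By symmetry we consider only $p\le1/2$.

A \emph{learning function}, or \emph{learner}, is a map $l:\{0,1\}^*\to\{\yes,\no\}$, where $\yes=1$ and $\no=0$. For a string or sequence $x$, let $N_l(x)$ be the number of finite prefixes of $x$ on which $l$ says $\yes$. The \emph{path average} at a nonempty string $x$ is $\AVG_l(x)=N_l(x)/|x|$.

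\begin{definition}[\cite{ZB,LM}]
A learner $l$ is \emph{fair} if $\Pr[N_l(Y)\ge k]\le2^{-k}$ for all $k\in\N$. A fair learner \emph{$s$-learns} $X$ if $\limsup_n\AVG_l(X\uh n)\ge1-s$, and it \emph{strongly $s$-learns} $X$ if this holds with $\liminf$. It is \emph{algorithmic} if its path averages are uniformly lower semicomputable.
\end{definition}

The word ``fair'' is our name for the measure condition of those papers. It forces $l(\lambda)=\no$. The least values of $s$ for the two kinds of learning are
\[
\dim_l(X)=1-\limsup_n\AVG_l(X\uh n),\qquad \Dim_l(X)=1-\liminf_n\AVG_l(X\uh n).
\]

We measure memory in the manner of Myhill and Nerode.

\begin{definition}
The \emph{state} of $l$ at $x$ is the function $u\mapsto l(xu)$ on nonempty strings. The \emph{width} $w_l(n)$ is the number of distinct states at strings of length $n$. The learner is \emph{finite-state} if it has finitely many states altogether.
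\end{definition}

The state at $x$ and a bit $b$ determine both $l(xb)$ and the state at $xb$. Thus $w_l(n)$ is the least number of configurations needed after $n$ bits by a one-pass device that computes $l$ and is told $n$.

A \emph{finite-state gambler} $G$ is a deterministic finite automaton in which each state $\sigma$ carries positive rational bets with $\beta(\sigma,0)+\beta(\sigma,1)=1$. Its martingale is given by $d_G(\lambda)=1$ and $d_G(xb)=2\beta(\sigma_x,b)\,d_G(x)$, where $\sigma_x$ is the state reached on $x$.

\begin{definition}[\cite{DLLM,AHLM}]
The \emph{finite-state dimension} and \emph{finite-state strong dimension} of $X$ are
\[
\dim_\FS(X)=1-\sup_G\limsup_n\frac{\log d_G(X\uh n)}n,\qquad
\Dim_\FS(X)=1-\sup_G\liminf_n\frac{\log d_G(X\uh n)}n.
\]
\end{definition}

Allowing zero bets would not change these suprema. One-state gamblers show that $\dim_\FS(X)\le\Dim_\FS(X)\le H(p)$ for $X\in\FREQ(p)$.

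We use two standard inequalities. Ville's inequality \cite{Ville} says that if $Z\ge0$ and $Z(x0)+Z(x1)\le2Z(x)$ for all $x$, then $\Pr[\exists n\ Z(Y\uh n)\ge a]\le Z(\lambda)/a$ for $a>0$. Finner's inequality \cite{Finner} says the following. Suppose that each of finitely many events $C_j$ is determined by a set of the bits $Y_1,\dots,Y_m$, and that each bit belongs to at most $w$ of these sets. Then
\begin{equation}\label{finner}
\Pr\Big[\bigcap_jC_j\Big]\le\prod_j\Pr[C_j]^{1/w}.
\end{equation}

\section{Gambling via learning functions}

All of our learners simulate a gambler and keep track of a \emph{debt}. The gambler's logarithmic gains are subtracted from the debt. When the debt would become negative, the learner says $\yes$ and is charged slightly more than one unit. To save memory, any debt above a cap is forgiven. The next lemma says how much forgiveness is compatible with fairness.

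\begin{lemma}\label{debt}
Let each nonempty string $x$ have a real \emph{gain} $g(x)$, a \emph{price} $\pi(x)\in(1,2]$, a \emph{cap} $h(x)\in[0,\infty]$, and a \emph{debt} $e(x)\in[0,\infty]$. Let $e(\lambda)=2$, let $l$ be a learner with $l(\lambda)=\no$, and put
\[
T(x)=\sum_{u\in\{0,1\}^*}2^{-|u|-h(xu)}.
\]
Then $l$ is fair provided that, for all strings $x$ and bits $b$,
\begin{enumerate}
\item[(i)] $2^{g(x0)}+2^{g(x1)}\le2$;
\item[(ii)] $l(xb)=\yes$ only if $e(x)<g(xb)$;
\item[(iii)] $e(xb)\ge\min\{e(x)-g(xb)+\pi(xb)l(xb),\ h(xb)\}$;
\item[(iv)] $T(xb)\le(\pi(xb)-1)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a(xb)=2^{g(xb)-e(x)}$, and define
\[
Z(\lambda)=\tfrac12,\qquad Z(xb)=2^{N_l(x)}\big(a(xb)+T(xb)\big).
\]
By (i) and (iv), the mean of $Z(0)$ and $Z(1)$ is at most $\frac14+\frac14$. Let $x$ be nonempty. The mean of $T(x0)$ and $T(x1)$ is $T(x)-2^{-h(x)}$, so (i) and (iii) give
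\[
\frac{Z(x0)+Z(x1)}2\le2^{N_l(x)}\big(2^{-e(x)}-2^{-h(x)}+T(x)\big)
\le2^{N_l(x)}\big(2^{-\pi(x)l(x)}a(x)+T(x)\big).
\]
If $l(x)=\no$, the right side is $Z(x)$. If $l(x)=\yes$, then $a(x)>1$ by (ii). Since $1-2^{-y}\ge y/2$ on $[0,1]$, condition (iv) gives $T(x)\le(1-2^{1-\pi(x)})a(x)$. The right side is then
\[
2^{N_l(x)-1}\big(2^{1-\pi(x)}a(x)+2T(x)\big)\le2^{N_l(x)-1}\big(a(x)+T(x)\big)=Z(x).
\]
So Ville's inequality applies to $Z$. At the $k$th $\yes$ along a sequence we have $Z>2^{k-1}$, and hence $\Pr[N_l(Y)\ge k]\le2^{-k}$.
\end{proof}

Given gains satisfying (i), prices, and finite caps, the \emph{exact rule} defines $l$ and $e$ by taking ``if and only if'' in (ii) and equality in (iii). The debts remain nonnegative because $g\le1<\pi$. Summing their changes along a string $x$ gives
\begin{equation}\label{ledger}
\sum_{i=1}^{|x|}\pi(x\uh i)\,l(x\uh i)\ \ge\ \sum_{i=1}^{|x|}g(x\uh i)-2.
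\end{equation}

\section{Finite-state dimensions via learning functions}

A sequence is \emph{disjunctive} if every string occurs in it as a block of consecutive bits. This property alone decides whether finite-state learners are of any use.

\begin{theorem}\label{fs}
If $X$ is disjunctive, then every fair finite-state learner says $\yes$ only finitely often on $X$. If $X$ is not disjunctive, then
\[
\inf_l\dim_l(X)=\dim_\FS(X)\qquad\text{and}\qquad\inf_l\Dim_l(X)=\Dim_\FS(X),
\]
where $l$ ranges over the fair finite-state learners.
\end{theorem}

\begin{proof}
Let $l$ be fair and finite-state. Call the constant function $\no$ the silent state. It is absorbing, and it can be reached from every state. Indeed, suppose that no extension of $x$ has the silent state. By finiteness there is an $r$ such that, from each extension of $x$, a $\yes$ occurs within $r$ steps with probability at least $2^{-r}$. Then almost every sequence extending $x$ receives infinitely many $\yes$ answers, contradicting fairness. Treating the states one at a time and concatenating, we obtain one string that takes every state to the silent state. A disjunctive sequence contains this string, which proves the first claim.

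Next, fix $\alpha\in(1,2)$ and let $\Phi(x)=\mathbb{E}\big[\alpha^{N_l(xY)-N_l(x)}\big]$. This is at least $1$, is finite by fairness, and depends only on the state at $x$. Hence
\[
d(x)=\alpha^{N_l(x)}\Phi(x)/\Phi(\lambda)
\]
is a martingale whose bets are positive and depend only on the state. Approximating these finitely many bets by rationals gives, for each $\varepsilon>0$, a finite-state gambler with $\log d_G(x)\ge N_l(x)\log\alpha-\varepsilon|x|-O(1)$. Letting $\alpha\to2$ and $\varepsilon\to0$, we get $\dim_\FS(X)\le\dim_l(X)$ and $\Dim_\FS(X)\le\Dim_l(X)$ for every $X$.

For the reverse inequalities, let $X$ omit a string $z$ of length $r$. Fix a gambler $G$ and an integer $M\ge1$. Let $g(xb)$ be $\log(d_G(xb)/d_G(x))$ rounded down to a multiple of $1/M$, and let $\pi=1+1/M$. Choose an integer $h_0$ with $r2^{r-h_0}\le1/(4M)$. On strings that omit $z$, use the exact rule with cap $h_0$. On all other strings let $l=\no$ and $e=h=\infty$. A random string of length $n$ omits $z$ with probability at most $(1-2^{-r})^{\lfloor n/r\rfloor}$, so $T(x)\le r2^{r-h_0}$. By Lemma~\ref{debt}, $l$ is fair.

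The state of $l$ is determined by the state of $G$, the last $r-1$ bits, and the debt, which takes finitely many values. So $l$ is finite-state. By \eqref{ledger},
\[
(1+1/M)\,N_l(X\uh n)\ge\log d_G(X\uh n)-n/M-2 .
\]
Since $G$ and $M$ are arbitrary, the theorem follows.
\end{proof}

A cap that grows logarithmically removes the need for an omitted word.

\begin{theorem}\label{universal}
Let $f:\N\to\N$ be computable, nondecreasing, and unbounded. There is a computable fair learner $l$, with $w_l(n)\le f(n)\log n$ for all large $n$, such that
\[
\dim_l(X)\le\dim_\FS(X)\qquad\text{and}\qquad\Dim_l(X)\le\Dim_\FS(X)
\]
for every sequence $X$.
\end{theorem}

\begin{proof}
Effectively list the finite-state gamblers as $G_1,G_2,\dots$, and let $\bar d_k=2^{-k}+\sum_{j\le k}2^{-j}d_{G_j}$. This is a positive rational martingale with $\bar d_k(\lambda)=1$. Cut the positions $1,2,\dots$ into consecutive blocks. The length of the block starting at $n$ is the largest $k\ge1$ with $8^k\le f(n)$, or $1$ if there is no such $k$. Let $k(n)$ be the length of the block containing $n$. Then $k(n)$ is nondecreasing and unbounded, and $8^{k(n)}\le f(n)$ for large $n$.

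Let $|x|=n\ge1$, let $k=k(n)$, and let $ub$ be the part of $x$ in the current block, with $b$ its last bit. Let $g(x)$ be $\log(\bar d_k(ub)/\bar d_k(u))$ rounded down to a multiple of $2^{-k}$, and let
\[
\pi(x)=1+2^{-k},\qquad h(x)=k+2\lceil\log(n+1)\rceil+2.
\]
Then $T(x)\le2^{-k-2}\sum_{j\ge n}(j+1)^{-2}\le2^{-k-2}$. The exact rule therefore gives a computable fair learner $l$. Its state at length $n$ is determined by $ub$ and the debt, which is a multiple of $2^{-k}$ in $[0,h(x)]$. So $w_l(n)=O(k4^k\log n)$, which is eventually at most $f(n)\log n$.

Given $G$, choose $J$ so that every gambler obtained from $G$ by changing the start state is among $G_1,\dots,G_J$. On any initial part of a block of length at least $J$, the unrounded gains add up to at least the change in $\log d_G$ minus $J$. Only $o(n)$ blocks start by position $n$, and $\sum_{i\le n}2^{-k(i)}=o(n)$. Hence \eqref{ledger} gives $N_l(X\uh n)\ge\log d_G(X\uh n)-o(n)$.
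\end{proof}

\section{Sparse inputs to narrow branching programs}

We next prove the combinatorial theorem behind our lower bounds. A \emph{read-once branching program} of length $m$ has layers of nodes numbered $0,\dots,m$, with one node in layer $0$. Each node in layer $i<m$ has a $0$-edge and a $1$-edge into layer $i+1$. An input of $m$ bits is accepted if its path ends in a designated subset of layer $m$. The \emph{width} is the size of the largest layer.

For $c>0$, define
\begin{equation}\label{qv}
q_c=\frac1{1+2^{1/c}},\qquad v_c=q_c+c\,I(q_c)=\min_{0\le q\le1/2}\big(q+c\,I(q)\big).
\end{equation}
The last equality follows by differentiating a strictly convex function. Put $q_0=v_0=0$. Note that $q_c<v_c<1/2$ for $c>0$, and that $v_c\le v_{c+\delta}\le v_c+\delta$ for $c,\delta\ge0$.

\begin{theorem}\label{sparse}
For all $c,\varepsilon>0$ there is a $\gamma>0$ such that the following holds for all large $m$. If a read-once branching program of length $m$ and width at most $c\log m$ accepts at least a fraction $2^{-m^\gamma}$ of its inputs, then it accepts an input with at most $(v_c+\varepsilon)m$ ones.
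\end{theorem}

A program that rejects all sparse inputs maintains a lower bound on the number of ones read so far. On an accepted input this bound has to cross nearly $m$ disjoint strips, up to logarithmic factors, using only the few values that each layer provides. We first estimate the probability that one strip stops it.

\begin{lemma}\label{strip}
Let $0<q\le1/2$, let $L,m\ge2$ be integers, and let $R_1,\dots,R_m$ be finite subsets of $(0,L+1]$. Define a walk by
\[
\zeta_0=0,\qquad\zeta_i=\rho_i(\zeta_{i-1}+Y_i-q),\qquad\text{where }\rho_i(y)=\max\big(\{0\}\cup\{r\in R_i\mid r\le y\}\big).
\]
Let $b$ be the probability that $\zeta_i<L$ for all $i\le m$. Then
\[
-\log\Big(b+\frac1m\Big)\le\frac{I(q)\,A+B\log m}{L},
\]
where $A=\sum_i|R_i|$ and $B=\sum_i|R_i\cap(L-1,L+1]|$.
\end{lemma}

\begin{proof}
Let $R_0=\emptyset$, so that $\rho_0=0$. For $0\le i\le m$ and real $y$, let $F_i(y)$ be the probability that the walk, started at time $i$ from $\rho_i(y)$, is below $L$ at all times $i,\dots,m$. The maps $\rho_i$ are nondecreasing, so $F_i$ is nonincreasing. For $y<y'$, we have $F_i(y)=F_i(y')$ unless $R_i$ meets $(y,y']$. Define
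\[
\varphi_i=-\log\Big(F_i+\frac1m\Big),\qquad\Psi_i=\int_0^L\varphi_i(y)\,dy.
\]
Each $\varphi_i$ is a nondecreasing step function whose values differ by at most $\log(m+1)$. Since $F_0=b$ everywhere and $F_m=1$ on $[0,L)$, we have $\Psi_0=-L\log(b+1/m)$ and $\Psi_m\le0$.

Let $i\ge1$ and $0\le y<L$. Since $\rho_{i-1}(y)\le y<L$, monotonicity gives
\[
F_{i-1}(y)\ge\tfrac12\big(F_i(y-q)+F_i(y+1-q)\big).
\]
For positive $a_0,a_1$, concavity of the logarithm gives
\[
-\log\frac{a_0+a_1}2\le-(1-q)\log a_0-q\log a_1+I(q),
\]
and the term $I(q)$ can be dropped when $a_0=a_1$. Therefore
\[
\varphi_{i-1}(y)\le(1-q)\varphi_i(y-q)+q\,\varphi_i(y+1-q)+I(q)\,\mathbf 1\big[R_i\text{ meets }(y-q,y+1-q]\big].
\]
The indicator has integral at most $|R_i|$. Integrating over $[0,L)$, we obtain
\begin{equation}\label{potential}
\Psi_{i-1}\le\Psi_i+I(q)|R_i|+\tau_i(L)-\tau_i(0),
\end{equation}
where
\[
\tau_i(y)=q\int_y^{y+1-q}\varphi_i-(1-q)\int_{y-q}^y\varphi_i .
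\]
As $\varphi_i$ is nondecreasing,
\[
0\le\tau_i(y)\le q(1-q)\big(\varphi_i(y+1-q)-\varphi_i(y-q)\big).
\]
In particular $\tau_i(0)\ge0$. Also $\tau_i(L)=0$ unless $R_i$ meets $(L-1,L+1]$, and always $\tau_i(L)\le\frac14\log(m+1)\le\log m$. Summing \eqref{potential} over $i$ gives $\Psi_0\le I(q)A+B\log m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sparse}]
Put $q=q_c$, $I=I(q)$, $w=\lfloor c\log m\rfloor$, $L=\lceil\log^2m\rceil$, and
\[
\Delta=(cI+\varepsilon)m,\qquad\delta=\frac{\varepsilon}{3(cI+\varepsilon)}.
\]
Suppose that every accepted input has more than $(v_c+\varepsilon)m=qm+\Delta$ ones. We show that the acceptance probability is less than $2^{-m^{\delta/2}}$ for large $m$.

Define the \emph{height} of a reachable node in layer $i$ to be the least value of $\|u\|-qi$ over the strings $u$ that reach it. Let $S_i$ be the set of heights in layer $i$, so $|S_i|\le w$. The heights $z_i$ along the path of $Y_1\cdots Y_m$ satisfy
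\[
z_0=0,\qquad z_i\le z_{i-1}+Y_i-q,
\]
and $z_m>\Delta$ if the input is accepted.

Let $J=\lfloor\Delta/(L+1)\rfloor-1$. For an offset $a\in\{0,\dots,L\}$ and $0\le j<J$, put
\[
a_j=a+j(L+1),\qquad R_i^j=(S_i-a_j)\cap(0,L+1].
\]
Note that $a_j+L+1<\Delta$. Let $\zeta^j,b_j,A_j,B_j$ be as in Lemma~\ref{strip} for the sets $R_i^j$. The strips $(a_j,a_j+L+1]$ are disjoint, so $\sum_jA_j\le wm$. A given height in a given layer contributes to $\sum_jB_j$ for at most two offsets. We can therefore fix $a$ so that $\sum_jB_j\le2wm/L$.

Let $C_j$ be the event that $\zeta^j_i\ge L$ for some $i\le m$. We claim that acceptance implies $C_j$. If $C_j$ fails, then $z_i-a_j\le\zeta_i^j$ for all $i$. This is clear for $i=0$. Inductively,
\[
z_i-a_j\le\zeta_{i-1}^j+Y_i-q<L+1,
\]
so $z_i-a_j$ is either nonpositive or an element of $R_i^j$ that is at most $\zeta_{i-1}^j+Y_i-q$. In both cases it is at most $\zeta_i^j$. Thus $z_m<a_j+L<\Delta$, and the input is rejected.

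For large $m$, the nonnegative numbers $(IA_j+B_j\log m)/L$ have mean at most
\[
\frac{wm\,\big(I+2(\log m)/L\big)}{LJ}\le\Big(\frac{cI}{cI+\varepsilon}+o(1)\Big)\log m\le(1-2\delta)\log m .
\]
By Markov's inequality, at least $\delta J$ of them are at most $(1-\delta)\log m$. For these $j$, Lemma~\ref{strip} gives $b_j\ge(m^\delta-1)/m$.

Finally, if $R_i^j$ is empty, then $\zeta_i^j=0$ whatever $Y_i$ is. So $C_j$ is determined by the bits $Y_i$ with $R_i^j\ne\emptyset$, and each bit is used by at most $w$ of the events. By \eqref{finner},
\[
\Pr[\text{accept}]\le\prod_j(1-b_j)^{1/w}\le\exp\Big(-\frac{\delta J(m^\delta-1)}{wm}\Big)=\exp\big(-\Omega(m^\delta/\log^3m)\big).
\]
So we may take $\gamma=\delta/2$.
\end{proof}

\section{Dimensions of frequency classes via learning functions}

For $c\in[0,\infty)$, let $\LL_c$ be the class of all fair learners, computable or not, with $\limsup_nw_l(n)/\log n\le c$.

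\begin{definition}
For $\Gamma\subseteq\{0,1\}^\infty$, let
\[
\ldim_c(\Gamma)=\inf\{s\ge0\mid\text{some }l\in\LL_c\text{ $s$-learns every }X\in\Gamma\}.
\]
Define $\lDim_c(\Gamma)$ in the same way using strong $s$-learning.
\end{definition}

For $0\le p\le1/2$, let $D_0(p)=1$, and for $c>0$ let
\[
D_c(p)=\begin{cases}
H(p)&\text{if }p\le q_c,\\[2pt]
\dfrac pc+\log\big(1+2^{-1/c}\big)&\text{if }q_c<p<v_c,\\[6pt]
1&\text{if }p\ge v_c.
\end{cases}
\]
The middle expression is $H(p,q_c)=H(q_c)+(p-q_c)/c$, so \eqref{qv} gives
\begin{equation}\label{tangent}
1-H(p,q_c)=(v_c-p)/c .
\end{equation}
Since $H(p,q)$ decreases in $q$ up to $q=p$ and then increases, it follows that
\begin{equation}\label{variational}
D_c(p)=\min\Big\{1,\inf_{0<q\le q_c}H(p,q)\Big\}\qquad(c>0).
\end{equation}

We begin with the upper bound. At any fixed time, the logarithm of a one-state gambler's capital lies in an arithmetic progression, and bolder bets make the progression sparser. We keep all large debts on this progression.

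\begin{proposition}\label{upper}
Let $c\ge0$, $0\le p\le1/2$, and $s>D_c(p)$. Some polynomial-time computable $l\in\LL_c$ strongly $s$-learns every $X\in\FREQ(p)$.
\end{proposition}

\begin{proof}
If $D_c(p)=1$, use the learner that always says $\no$. Otherwise $c>0$. Let $\Lambda(\theta)=1-\log(1+2^{-\theta})$, and note that $\Lambda(\theta)-\theta p=1-H(p,q)$ for $q=1/(1+2^\theta)$. Fix $\varepsilon\in(0,1)$. By \eqref{variational} there are rationals $\theta>1/c$ and $\eta\in(0,\Lambda(\theta)]$ with
\[
\eta-\theta p\ge1-D_c(p)-\varepsilon .
\]
Let $g(xb)=\eta-\theta b$. These gains satisfy (i) of Lemma~\ref{debt}. Choose an integer $M\ge1$ and a constant price $\pi\in(1,1+\varepsilon]$ that is a multiple of $\theta/M$. Choose an integer $K>2$ with $\theta^2/(K-2)\le\varepsilon$. At length $n\ge1$ use the cap
\[
h_n=k_n+2\lceil\log k_n\rceil+h_0,\qquad k_n=\lceil\log(n+1)\rceil .
\]
Then $\sum_{n\ge1}2^{-h_n}\le2^{-h_0}$, so we can choose the integer $h_0>K$ large enough for (iv).

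At length $n$, call $2-\eta n+\theta\Z$ the \emph{coarse lattice} and $2-\eta n+(\theta/M)\Z$ the \emph{fine lattice}. Let $E_n$ consist of the nonnegative coarse points and the fine points in $[0,K]$. Start with $e(\lambda)=2$ and $l(\lambda)=\no$. For $|xb|=n$, let $l(xb)=\yes$ exactly when $e(x)<g(xb)$, put
\[
\tilde e=e(x)-g(xb)+\pi\,l(xb)\ \ge 0,
\]
and let $e(xb)$ be the least element of $E_n$ that is at least $\min\{\tilde e,h_n\}$. By Lemma~\ref{debt}, $l$ is fair, and it is computable in polynomial time. Its state at length $n$ is determined by a debt in $E_n\cap[0,h_n+\theta]$. Thus $w_l(n)\le h_n/\theta+O(1)$, and $l\in\LL_c$.

Call a step \emph{lossy} if $e(xb)>\tilde e$. The excess is less than $\theta$. Since $\tilde e$ is always a fine point, a step can be lossy only if $\tilde e>K$ and $\tilde e$ is not coarse. The debt is coarse initially and after each lossy step. Because $h_n>K$, it then stays coarse until the next $\yes$. A $\yes$ step is not lossy and leaves a debt below $2$. So each lossy step is preceded by a $\yes$ that comes after all earlier lossy steps. From the last such $\yes$, it takes at least $(K-2)/\theta$ steps for $\tilde e$ to exceed $K$. At most $n\theta/(K-2)$ of the first $n$ steps are therefore lossy, and their total excess is at most $\varepsilon n$.

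Summing the changes of the debt now gives
\[
\pi N_l(x)\ge\eta|x|-\theta\|x\|-\varepsilon|x|-2 .
\]
For $X\in\FREQ(p)$ it follows that $\liminf_n\AVG_l(X\uh n)\ge(1-D_c(p)-2\varepsilon)/\pi$. This is at least $1-s$ when $\varepsilon$ is small.
\end{proof}

For the lower bound, fix $l\in\LL_c$ and write $N=N_l$. We will build a sequence in segments. The difficulty is that a biased prefix is very improbable, so fairness alone would allow linearly many $\yes$ answers after it. We have to keep the learner from remembering that it is entitled to them. Define the \emph{credit} $\cred(x)$ by
\[
2^{\cred(x)}=\sum_{k\ge0}\frac{2^k}{(k+1)^2}\Pr[N(xY)-N(x)\ge k].
\]
It is nonnegative and depends only on the state at $x$. Fairness gives $\cred(\lambda)\le1$. Conditioning on $Y_1$ gives
\begin{equation}\label{super}
2^{\cred(x0)}+2^{\cred(x1)}\le2\cdot2^{\cred(x)} .
\end{equation}
Hence all credits are finite, a bit raises the credit by at most $1$, and at least one of the two bits does not raise it. By definition,
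\begin{equation}\label{tail}
\Pr[N(xY)-N(x)\ge k]\le(k+1)^2\,2^{\cred(x)-k}.
\end{equation}

\begin{lemma}\label{segments}
There are positive numbers $\varepsilon_n\to0$, depending only on $l$ and $c$, such that the following holds for all large $n$. Let $|x|=n$ and $m=\lfloor n/\log n\rfloor$. Then there are strings $u$ of length $m$ with $\cred(xu)\le\cred(x)+\lceil\log^2n\rceil$ of the following types.
\begin{enumerate}
\item[$(A_q)$] For each $q\in[0,1/2]$, one with
\[
\big|\|u\|-qm\big|\le\varepsilon_nm\quad\text{and}\quad N(xu)-N(x)\le(I(q)+\varepsilon_n)m+\cred(x).
\]
\item[$(B)$] If $\cred(x)\le\log^5n$, one with
\[
\|u\|\le(v_c+\varepsilon_n)m\quad\text{and}\quad N(xu)-N(x)\le\varepsilon_nm .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the largest width of $l$ at the lengths $n,\dots,n+m$. Then $W\le(c+o(1))\log m$. All estimates below are uniform in $x$ and $q$.

For $(A_q)$, consider the $r=\lceil\log^2n\rceil$ intervals $(\cred(x)+j,\cred(x)+j+1]$ with $0\le j<r$. At each of the lengths in question, at most $W$ of them contain the credit of some string. So for one of them, say $(a,a+1]$, the set
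\[
V=\{0\le i<m\mid\text{some string of length }n+i\text{ has credit in }(a,a+1]\}
\]
has size at most $Wm/r=o(m)$. Let $m'=m-|V|$, and build $u$ from left to right. For $i\in V$, let bit $i+1$ be the least bit that does not raise the credit. In the other positions write an arbitrary string of length $m'$ with $\lfloor qm'\rfloor$ ones.

The credit never exceeds $a+1\le\cred(x)+r$. Indeed, if it is at most $a+1$ after $i\notin V$ bits, then it is at most $a$, and the next bit adds at most $1$. Each $u$ obtained in this way has $qm+o(m)$ ones, and there are
\[
\binom{m'}{\lfloor qm'\rfloor}\ge2^{H(q)m-o(m)}
\]
of them. Let $k\le m$ be the least value of $N(xu)-N(x)$ among them. By \eqref{tail},
\[
2^{-I(q)m-o(m)}\le(m+1)^2\,2^{\cred(x)-k},
\]
so $k\le I(q)m+\cred(x)+o(m)$.

For $(B)$, let $k=\lceil2\log^5n\rceil$ and choose $u\in\{0,1\}^m$ uniformly. By \eqref{super} and Markov's inequality, $\cred(xu)>\cred(x)+2$ with probability at most $1/4$. By \eqref{tail}, $N(xu)-N(x)\ge k$ with probability at most $1/4$ when $n$ is large. There are at most $(m+1)^k$ lists of $m$ answers that contain fewer than $k$ $\yes$ answers. Hence for one such list, the set of $u$ that produce exactly this list and satisfy $\cred(xu)\le\cred(x)+2$ has density at least
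\[
\tfrac12(m+1)^{-k}=2^{-O(\log^6m)}.
\]
This set is accepted by a read-once branching program of width $W+1$. The program follows the state of $l$, moves permanently to a rejecting node if an answer departs from the list, and tests the credit of the final state. For each fixed $\delta>0$ and all large $n$, Theorem~\ref{sparse} shows that the set contains a string with at most $(v_{c+\delta}+\delta)m\le(v_c+2\delta)m$ ones. Since $k=o(m)$, the lemma follows.
\end{proof}

We now assemble the segments. Given $p$, write $\disc(x)=\big|\|x\|-p|x|\big|$. The bound on $\disc$ in the next statement is needed only in Section 7.

\begin{proposition}\label{lower}
Let $c\ge0$, $l\in\LL_c$, $0\le p\le1/2$, and $\delta>0$. Every string $x$ has an extension $X\in\FREQ(p)$ such that $\dim_l(X)\ge D_c(p)$ and
\[
\disc(X\uh n)\le\disc(x)+1+\delta n\qquad\text{for all }n\ge|x|.
\]
\end{proposition}

\begin{proof}
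There are $t\in[0,1]$, $q\in[0,1/2]$, and $v\in[v_c,1/2]$ with
\[
p=tq+(1-t)v,\qquad t\,I(q)=1-D_c(p).
\]
If $p\ge v_c$, take $(t,q,v)=(0,0,p)$. If $c>0$ and $p\le q_c$, take $(1,p,v_c)$. Otherwise take $q=q_c$, $v=v_c$, and $t=(v_c-p)/(v_c-q_c)$, and use \eqref{qv} and \eqref{tangent}.

Choose a large $n_0\ge|x|$. Extend $x$ to length $n_0$ so that the first $i$ new bits contain $\lfloor pi\rfloor$ ones, for each $i$. Then append segments from Lemma~\ref{segments}. Their starting lengths are given by $n_{j+1}=n_j+m_j$, where $m_j=\lfloor n_j/\log n_j\rfloor$. There are $O(\log^2n)$ indices with $n_j\le n$. So the credit at length $n_j$ is at most $n_0+1+O(\log^4n_j)$, whichever types we choose. Fix $j_0$ such that this bound is at most $\log^5n_j$ for all $j\ge j_0$. For $j<j_0$ use type $(A_p)$.

From $j_0$ on, each segment is called either \emph{paid} or \emph{unpaid}. Let $P$ and $U$ be the total lengths of the paid and unpaid segments so far, and let $U_1$ be the number of ones in the unpaid segments. Choose the next segment as follows.
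\begin{itemize}
\item If $P<t(P+U)$, it is paid and has type $(A_q)$.
\item Otherwise it is unpaid. It has type $(B)$ if $U_1>vU$, and type $(A_{1/2})$ if not.
\end{itemize}
This defines $X$. For $n\ge n_0$, let
\[
\xi(n)=\max_{n_j\le n}m_j+\sum_{n_j\le n}\varepsilon_{n_j}m_j .
\]
Then $\xi(n)=o(n)$. If $n_0$ is large enough, we also have $5\xi(n)\le\delta n$ for all $n\ge n_0$.

Evaluate $P,U,U_1$ on the segments completed by length $n$. The first rule keeps $|P-t(P+U)|\le\xi(n)$. An unpaid segment changes $U_1-vU$ by an amount in $[-m_j,\varepsilon_{n_j}m_j]$ if this quantity is positive, and by an amount in $[-\varepsilon_{n_j}m_j,m_j]$ otherwise. Here we use $v_c\le v\le1/2$. By induction, $|U_1-vU|\le\xi(n)$. The number of ones in the paid segments is within $\xi(n)$ of $qP$, and
\[
qP+vU-p(P+U)=(q-v)\big(P-t(P+U)\big).
\]
The segments before $j_0$ and the unfinished segment contribute at most $2\xi(n)$ more to the discrepancy. Thus
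\[
\disc(X\uh n)\le\disc(x)+1+5\xi(n).
\]
This gives the stated bound and shows that $X\in\FREQ(p)$.

Finally, $I(1/2)=0$, and the credits at the starting lengths $n_j\le n$ add up to $O(\log^7n)$. Lemma~\ref{segments} therefore gives
\[
N(X\uh n)\le I(q)P+o(n)=t\,I(q)\,n+o(n)=(1-D_c(p))\,n+o(n).\qedhere
\]
\end{proof}

Together the two propositions give the main theorem.

\begin{theorem}\label{main}
For all $c\in[0,\infty)$ and $p\in[0,1/2]$,
\[
\ldim_c(\FREQ(p))=\lDim_c(\FREQ(p))=D_c(p).
\]
Both values are unchanged if the learners are required to be polynomial-time computable.
\end{theorem}

\begin{proof}
Proposition~\ref{lower} gives $\ldim_c(\FREQ(p))\ge D_c(p)$. Strong $s$-learning implies $s$-learning, so $\ldim_c\le\lDim_c$. Proposition~\ref{upper} gives $\lDim_c(\FREQ(p))\le D_c(p)$ with polynomial-time learners.
\end{proof}

For $0<p<1/2$, the Hausdorff dimension $H(p)$ is thus obtained exactly when
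\[
c\ge\frac1{\log\big((1-p)/p\big)} .
\]
The theorem also shows that $v_c$ is optimal in Theorem~\ref{sparse}. Suppose that, for some $c>0$, it could be replaced by $v\in[0,v_c)$. For every $c'<c$, the learners in $\LL_{c'}$ would then admit segments of type $(B)$ with $v$ in place of $v_{c'}$. The construction with $t=0$ would give $\ldim_{c'}(\FREQ(v))=1$. This is false once $c'$ is so close to $c$ that $v<v_{c'}$.

Likewise, the unbounded factor in Theorem~\ref{universal} cannot be removed.

\begin{corollary}\label{nouniversal}
For every fair learner $l$ with $w_l(n)=O(\log n)$, there is a sequence $X$ with $\Dim_\FS(X)<1$ and $\lim_n\AVG_l(X\uh n)=0$.
\end{corollary}

\begin{proof}
Choose $c$ with $l\in\LL_c$, and apply Proposition~\ref{lower} with $p=v_c<1/2$.
\end{proof}

\section{Strong dimension of individual sequences via learning functions}

The sequence in Proposition~\ref{lower} depends on the learner. This is unavoidable for arbitrary learners. For any $X$, the learner that says $\yes$ exactly on the nonempty prefixes of $X$ is fair and has width at most $2$. For strong learning by algorithmic learners, however, one sequence serves for all of them.

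\begin{theorem}\label{individual}
For all $c\in[0,\infty)$ and $p\in[0,1/2]$, there is a sequence $X\in\FREQ(p)$ such that
\[
\inf\{\Dim_l(X)\mid l\in\LL_c\text{ is algorithmic}\}=D_c(p).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{upper}, the infimum is at most $D_c(p)$ for every $X\in\FREQ(p)$.

A fair learner is determined by its path averages, so $\LL_c$ has countably many algorithmic members. List them as $l_1,l_2,\dots$, each appearing infinitely often. Let $x_0=\lambda$. Given $x_{k-1}$, apply Proposition~\ref{lower} to $l_k$ and $x_{k-1}$ with $\delta=1/k$. Let $x_k$ be a prefix of the resulting sequence, longer than $x_{k-1}$, such that
\[
\disc(x_k)\le|x_k|/k\qquad\text{and}\qquad\AVG_{l_k}(x_k)\le1-D_c(p)+1/k .
\]
Let $X$ be the sequence extending all the $x_k$. For $k\ge2$ and $|x_{k-1}|\le n\le|x_k|$, we have
\[
\disc(X\uh n)\le\frac n{k-1}+1+\frac nk,
\]
so $X\in\FREQ(p)$. Every listed learner $l$ satisfies $\liminf_n\AVG_l(X\uh n)\le1-D_c(p)$, that is, $\Dim_l(X)\ge D_c(p)$.
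\end{proof}

Taking $c=p=0$ gives the largest possible gap between gambling and learning.

\begin{corollary}
There is a sequence $X$ with $\Dim_\FS(X)=0$ that no algorithmic learner of width $o(\log n)$ strongly $s$-learns for any $s<1$.
\end{corollary}

The proof of Theorem~\ref{individual} defeats each learner only at infinitely many lengths, so it does not apply to ordinary $s$-learning. We leave open whether the last corollary remains true without the word ``strongly.''

\end{document}
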